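# Fixed-Parameter and Bounded-Excess Algorithms for Directed Network Diversion

Claude

*Autonomous unpublished manuscript*

The directed network-diversion problem (DND) asks for edges of total weight at most $W$ whose deletion leaves a source $s$ connected to a sink $t$, but only by way of a given edge $e'$. Suppose that the graph $G$ has $n$ vertices and positive integer weights. Let $\lambda$ be the weight of a minimum $s$-$t$ cut in $G-e'$, call $g=W-\lambda$ the "excess," and put $q=\min\{W,n\}$. We prove that (a) DND on arbitrary directed graphs is solvable with $O((2q+1)^{8g+2})$ maximum-flow computations, and hence in linear time for each fixed $W$ and in polynomial time for each fixed $g$; (b) under the Exponential Time Hypothesis, no algorithm runs in time $f(g)n^{o(g)}$, even on acyclic graphs with unit weights; (c) when $e'$ leaves $s$ or enters $t$, time $(g+1)^g$ times a polynomial suffices; and (d) DND is already NP-complete at excess zero if the excess is measured from the minimum cut that also puts the ends of $e'$ on their proper sides. Result (a) rests on a structural theorem. For any $p$ terminals, a list of at most $(2q+1)^{4g+p}$ cuts dominates all minimal cuts of weight at most $W$ that keep those terminals reachable from $s$.

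**Keywords:** network diversion; minimal cut; fixed-parameter tractability; important separator; cut-uncut problem

## 1. INTRODUCTION

### 1.1. The Network Diversion Problem

In the network-diversion problem of Curet [9], an interdictor deletes edges of a network so that a user can still travel from $s$ to $t$ but must cross a diversion edge $e'=(i',j')$ on the way. The deleted edges form a *diverting set*. Following Cullenbine, Wood and Newman [8], we write DND for the problem on directed graphs, UND for the undirected problem, and VUND for the undirected problem with vertex deletions.

A diverting set is an $s$-$t$ cut of $G-e'$, so its weight is at least the minimum-cut value $\lambda$ of that graph. As [8] explains, a minimum cut may fail to divert, because it may also destroy all routes from $s$ to $i'$ or all routes from $j'$ to $t$. This paper determines how the difficulty of preserving those routes grows with the *excess* $g=W-\lambda$ of the budget $W$ over that lower bound. Weights are positive integers throughout.

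### 1.2. Applications

The military and intelligence applications in [8, 9] suggest two regimes. In one, the interdictor can afford only a few attacks on a large network, so $W$ is small. In the other, severing the network is expensive, and diversion is worthwhile only if it costs little more, so $g$ is small. One algorithm covers both regimes.

The problem also measures the importance of an edge. If a smallest diverting set has $k$ edges, then $1/(k+1)$ is the degree of responsibility of $e'$ for the event that $s$ reaches $t$, in the sense of Chockler and Halpern [7].

### 1.3. Complexity

Even deciding whether a directed instance has a diverting set is NP-complete. This follows from work of Fortune et al. [13]; see [8]. Cullenbine et al. also prove that DND is strongly NP-complete on acyclic graphs in which $e'$ enters $t$, and that VUND is strongly NP-complete. Duan [11] studies approximation for a three-terminal problem equivalent to DND with $e'$ entering $t$.

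Later exact algorithms concern undirected graphs. Bentert et al. [1, 2] treat the planar case, and [3] examines structural parameters. The treewidth reduction of Marx et al. [17] and the randomized contractions of Chitnis et al. [6] show that undirected problems of this kind are *fixed-parameter tractable* (FPT) in $W$, that is, solvable in time $f(W)$ times a polynomial.

The closest work is by Kenig [14]. She considers separators of size at most $k$ that keep a terminal set connected to $s$ and have undominated source sides. She shows that an undirected graph has $2^{O(k^2\log k)}$ of them, and she solves cut-uncut problems by protecting each source side in turn. For directed graphs, she shows that no function of $k$ alone bounds their number.

We prove that a bound does hold in directed graphs once the number of terminals is taken into account. Moreover, its exponent involves the excess in place of the size of the cut. It follows that DND is solvable in time $2^{O(W\log(W+1))}(n+m)$ on graphs with $n$ vertices and $m$ edges, and in polynomial time for each fixed $g$, however large $\lambda$ is. We know of no published FPT algorithm for DND on general directed graphs. We also know of no published polynomial-time algorithm for every fixed excess, even for VUND. As a by-product, we reduce Kenig's undirected bound to $2^{O(k\log k)}$.

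### 1.4. Existing Solution Methods

Exact methods for DND use integer programming [8, 9] or enumerate near-minimum cuts (Erken [12]). A small excess does not make enumeration efficient, since $\lambda$ disjoint two-edge paths already have $2^\lambda$ minimum cuts. One test network in [8] has over $5\times10^8$ minimal cuts that are lighter than the optimum.

Our algorithm borrows a device from the theory of important separators (Marx [16], Chen et al. [5]): branch at the boundary of an extreme minimum cut so that the flow value rises. Razgon [19] counts important separators in terms of their excess. Important separators give an FPT algorithm in $W$ when $e'$ enters $t$, because moving a cut toward $t$ is then harmless. In general, moving the cut in either direction can destroy a required route. Flow augmentation (Kim et al. [15]) makes an unknown minimal cut minimum by adding edges, but it does not by itself enforce routes in the original graph. We use it only in Corollary 3. Our proof alternates between two extreme cuts and tracks a second cut value, namely that of the part already known to be reachable from $s$.

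Section 2 fixes notation. Section 3 proves the structural theorem, and Section 4 derives the algorithms. Section 5 gives lower bounds and a summary, and Section 6 concludes.

## 2. PROBLEM DEFINITION

Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges and distinct vertices $s$ and $t$.

DIRECTED NETWORK DIVERSION (DND)
**Given:** $G$, $s$, $t$, an edge $e'=(i',j')$, positive integer weights $w_e$ for $e\ne e'$, and a positive integer $W$.
**Question:** Is there a set $Z\subseteq E\setminus\{e'\}$ with $w(Z)\le W$ such that $G-Z$ has an $s$-$t$ path and all such paths use $e'$? ∎

An *$s$-$t$ cut* is an edge set $Z$ such that $G-Z$ has no $s$-$t$ path. It is *minimal* if no proper subset is an $s$-$t$ cut. Let $R(Z)$ be the set of vertices reachable from $s$ in $G-Z$, and let $T(Z)$ be the set of vertices that reach $t$ in $G-Z$. These sets are disjoint. We shall solve the following more general problem.

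DIRECTED CUT-UNCUT (DCU)
**Given:** $G$, $s$, $t$, positive integer edge weights, sets $D_s,D_t\subseteq V$, and a positive integer $W$.
**Question:** Is there an $s$-$t$ cut $Z$ with $w(Z)\le W$, $D_s\subseteq R(Z)$ and $D_t\subseteq T(Z)$? ∎

DND on $G$ is DCU on $G-e'$ with $D_s=\{i'\}$ and $D_t=\{j'\}$. Any $s$-$t$ cut contained in a solution of DCU is again a solution, so a solvable instance has a solution that is a minimal cut.

For $S\subseteq V$, let $\delta(S)$ be the set of edges leaving $S$, and put $d(S)=w(\delta(S))$. The function $d$ is submodular:

$$d(S\cap S')+d(S\cup S')\le d(S)+d(S').\tag{1}$$

For disjoint nonempty $X,Y\subseteq V$, an *$X$-$Y$ set* is a set $S$ with $X\subseteq S\subseteq V\setminus Y$. Let $\lambda(X,Y)$ be the least value of $d$ on such sets, and call the sets that attain it *tight*. Tight sets are closed under union and intersection. One maximum-flow computation finds the smallest and the largest of them (Picard and Queyranne [18]). We write $X+y$ for $X\cup\{y\}$ and omit braces around single vertices. For an instance of DCU, put

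$$\lambda=\lambda(s,t),\qquad g=W-\lambda,\qquad q=\min\{W,n\}.$$

We assume $g\ge0$, since otherwise the answer is no.

A *packing* is a collection of paths in which each edge $e$ is used at most $w_e$ times. The max-flow min-cut theorem gives a packing of $\lambda(X,Y)$ paths from $X$ to $Y$. We need two elementary facts.

**Proposition 1.** *Suppose a packing consists of $d(S)$ paths that start in $S$ and end outside $S$. Then each $e\in\delta(S)$ is used exactly $w_e$ times, and no path returns to $S$ after leaving it.*

**Proof.** Each path leaves $S$ at least once, and a path that returns leaves at least twice. Only $d(S)$ departures are available. ∎

**Proposition 2.** *An $s$-$t$ cut $Z$ is minimal if and only if each of its edges has its tail in $R(Z)$ and its head in $T(Z)$. In that case $Z=\delta(R(Z))$.*

**Proof.** Restoring $(x,y)\in Z$ creates an $s$-$t$ path exactly when $x\in R(Z)$ and $y\in T(Z)$. Such an edge belongs to $\delta(R(Z))$, and $\delta(R(Z))\subseteq Z$ always holds. ∎

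All algorithms below are deterministic, apart from any randomness in the subroutine cited for Corollary 3. We count maximum-flow computations, each accompanied by linear-time work. A computation can be abandoned once the flow exceeds $W$, so augmenting paths carry it out in $O(W(n+m))$ time. When $W$ is large, any polynomial-time flow algorithm may be used instead.

## 3. A STRUCTURAL THEOREM FOR MINIMAL CUTS

A minimal $s$-$t$ cut $Z$ *spares* a set $D\subseteq V$ if $D\subseteq R(Z)$. A minimal $s$-$t$ cut $Z'$ *dominates* $Z$ if $R(Z')\subseteq R(Z)$ and $w(Z')\le w(Z)$. If $Z'$ spares $D$ and dominates $Z$, then $G[R(Z')]$ contains routes from $s$ to $D$ that $Z$ does not touch.

**Theorem 1.** *Let $D\subseteq V$ and $p=|D|$. There is a list of at most $(2q+1)^{4g+p}$ minimal $s$-$t$ cuts, each sparing $D$, such that every minimal $s$-$t$ cut of weight at most $W$ that spares $D$ is dominated by a member of the list. The list can be found with $O((2q+1)^{4g+p})$ maximum-flow computations.*

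### 3.1. The Search

A node of the search tree is a pair $(X,Y)$. It represents the guess that $X\subseteq R(Z)$ and $Y\subseteq T(Z)$ for an unknown cut $Z$. The root is $(D+s,\{t\})$ and has depth 0. Each node is processed as follows.

1. **Begin:** If $X\cap Y\ne\emptyset$ or $\lambda(X,Y)>W$, stop.
2. Let $A$ be the smallest tight $X$-$Y$ set. Let $K$ be the set of vertices reachable from $s$ in $G[A]$.
3. If $D\subseteq K$ and $\delta(K)$ is a minimal $s$-$t$ cut, put $\delta(K)$ on the list.
4. If the node has depth $4g+p$, stop.
5. (*Tail steps.*) For each tail $x$ of an edge in $\delta(A)$, create the child $(X,Y+x)$.
6. (*Head steps.*) If $D\not\subseteq K$, let $U$ be the largest tight $K$-$(Y\cup(X\setminus K))$ set. For each head $y$ of an edge in $\delta(U)$, create the child $(X+y,Y)$. **End.**

Since $R(\delta(K))=K$, every listed cut spares $D$. Note that Step 6 treats the vertices of $X\setminus K$ as sinks. These are the vertices that $s$ has yet to reach.

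### 3.2. Properties of the Search

The lemmas below concern nodes that pass Step 1. We write $A'$ and $K'$ for the sets computed in Step 2 at a second node $(X',Y')$.

Fix a packing $\mathcal P$ of $\lambda(X,Y)$ paths from $X$ to $Y$. No edge goes from $K$ to $A\setminus K$, so $\delta(K)\subseteq\delta(A)$. By Proposition 1, exactly $d(K)$ paths of $\mathcal P$ leave $A$ through an edge of $\delta(K)$. From each of these, keep the final part that begins with that edge. We call the resulting paths the *outlets* of the node. The outlets form a packing of $d(K)$ paths from $K$ to $Y$. They use every edge of $\delta(K)$, and each meets $A$ only in its first vertex.

**Lemma 1.** *(a) Every vertex of $A$ is reachable from $X$ in $G[A]$.*

*(b) $\lambda\le d(K)\le\lambda(X,Y)$.*

*(c) Every $K$-$Y$ set $S$ has $d(S)\ge d(K)$. In particular, $d(U)=d(K)$ in Step 6.*

**Proof.** The vertices reachable from $X$ in $G[A]$ form an $X$-$Y$ set whose leaving edges all lie in $\delta(A)$. That set is therefore tight, and so it equals $A$. Part (b) holds because $K$ is an $s$-$t$ set and $\delta(K)\subseteq\delta(A)$. For (c), each of the $d(K)$ outlets leaves $S$. This applies to $U$, and $K$ itself competes in the minimization that defines $U$. ∎

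The next lemma says that a head step makes progress even if the flow value stays the same. Its first assertion has an undirected relative in [14, Theorem 3.1].

**Lemma 2.** *Let $(X+y,Y)$ arise from $(X,Y)$ by a head step, and suppose $\lambda(X+y,Y)=\lambda(X,Y)$. Then $K+y\subseteq K'$. Moreover, $d(K')>d(K)$ or $K'$ contains a vertex of $X\setminus K$.*

**Proof.** The set $A'$ is a tight $X$-$Y$ set. Hence $A\subseteq A'$ and $K\subseteq K'$.

The outlets are $d(U)$ paths that start in $U$ and end outside $U$. By Proposition 1 they use every edge of $\delta(U)$, so $y$ lies on an outlet. Apply Proposition 1 again, now to $\mathcal P$ and $A'$. No path of $\mathcal P$ returns to $A'$, and $y\in A'$. The part of the outlet that runs from $K$ to $y$ therefore lies in $A'$, and $y\in K'$.

If $K'$ contains no vertex of $X\setminus K$, then it is a $K$-$(Y\cup(X\setminus K))$ set. It is not contained in the largest tight set $U$, because $y\notin U$. Thus $d(K')>d(U)=d(K)$. ∎

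The following lemma is the place where minimality of the unknown cut is essential.

**Lemma 3.** *Let $Z$ be a minimal $s$-$t$ cut with $X\subseteq R(Z)$ and $Y\subseteq T(Z)$. If $A\not\subseteq R(Z)$, then some edge of $\delta(A)$ has its tail $x$ in $T(Z)$, and $\lambda(X,Y+x)>\lambda(X,Y)$.*

**Proof.** By Lemma 1(a), some path in $G[A]$ starts in $X$ and leaves $R(Z)$. It leaves through an edge of $Z$, whose head lies in $A\cap T(Z)$ by Proposition 2. From that head, a path inside $T(Z)$ leads to $t\notin A$. Let $x$ be the tail of an edge on which this path leaves $A$. Every tight $X$-$Y$ set contains $A$, and hence contains $x$. This gives the strict inequality. ∎

**Lemma 4.** *Suppose $X\subseteq X'$, $Y\subseteq Y'$ and $A\cap Y'=\emptyset$. Then $A\subseteq A'$, $K\subseteq K'$ and $d(K)\le d(K')$.*

**Proof.** The set $A\cup A'$ is an $X'$-$Y'$ set, so $d(A\cup A')\ge d(A')$. By (1), $d(A\cap A')\le d(A)$. Thus $A\cap A'$ is a tight $X$-$Y$ set, which forces $A\subseteq A'$ and then $K\subseteq K'$. Finally, $K'$ is a $K$-$Y$ set, so Lemma 1(c) applies. ∎

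### 3.3. Proof of Theorem 1

By Lemma 1, the sets $\delta(A)$ and $\delta(U)$ have weight at most $W$. A node therefore has at most $q$ children of each kind. The tree has at most $\sum_{h=0}^{4g+p}(2q)^h\le(2q+1)^{4g+p}$ nodes, and each needs at most two maximum-flow computations.

Let $Z$ be a minimal $s$-$t$ cut of weight at most $W$ that spares $D$. Put $R=R(Z)$ and $T=T(Z)$. Call a node *consistent* if $X\subseteq R$ and $Y\subseteq T$. The root is consistent. Every consistent node passes Step 1, because

$$\lambda\le\lambda(X,Y)\le d(R)=w(Z)\le W.\tag{2}$$

Call a consistent node *safe* if $A\subseteq R$. Ignoring the depth limit for now, follow a branch of consistent nodes from the root according to these rules.

- At a node that is not safe, take the tail step given by Lemma 3.
- At a safe node with $D\not\subseteq K$, choose a path in $G[R]$ from $s$ to a vertex of $D\setminus K$. That vertex lies in $X\setminus K$, so the path leaves $U$. Take the head step for an edge on which it leaves. Its head $y$ lies in $R$.
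- At a safe node with $D\subseteq K$, end the branch.

The integer $\lambda(X,Y)$ never decreases along the branch, and each tail step raises it. By (2), the branch has at most $g$ tail steps.

Define a *phase* as the portion of the branch from one safe node to the next. It consists of one head step followed by zero or more tail steps. At a safe node, $A$ is disjoint from $T$ and therefore from every later set $Y$. Lemma 4 shows that $A$, $K$ and $d(K)$ never decrease from one safe node to the next. Give each phase the first of the following types that applies to it.

(i) The value $\lambda(X,Y)$ increases.

(ii) The value $d(K)$ increases.

(iii) A vertex added to $X$ in an earlier phase joins $K$.

(iv) A vertex of $D$ joins $K$.

A phase that is not of type (i) has no tail step. Lemma 2 then applies to its head step, and shows that the phase has one of the other three types. It also shows that the vertex added in this phase joins $K$ at once.

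There are at most $g$ phases of type (i) by (2). There are at most $g$ of type (ii) by Lemma 1(b) and (2). The vertex that joins $K$ in a phase of type (iii) must have been added in a phase of type (i), and it joins $K$ only once. Hence there are at most $g$ phases of type (iii). There are at most $p$ of type (iv).

The branch thus has at most $3g+p$ head steps and at most $g$ tail steps. It ends within the depth limit, at a safe node with $D\subseteq K\subseteq R$. There, $d(K)\le w(Z)$ by Lemma 1(b) and (2).

It remains to check that $\delta(K)$ is minimal at this node. The tail of each of its edges is reachable from $s$ in $G[K]$. From the head, an outlet leads to $Y\subseteq T$ without meeting $A$. From there, a path inside $T$ leads to $t$, and it also avoids $A$. By Proposition 2, $\delta(K)$ is minimal. It is listed in Step 3, and it dominates $Z$. ∎

## 4. ALGORITHMS FOR NETWORK DIVERSION

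### 4.1. General Directed Graphs

**Theorem 2.** *DCU with $p=|D_s|+|D_t|$ can be solved with $O((2q+1)^{8g+p})$ maximum-flow computations.*

**Proof.** Apply Theorem 1 to $D_s$, and let $\mathcal K$ consist of the sets $R(Z')$ for the listed cuts $Z'$. Each $K\in\mathcal K$ contains $D_s$, and $s$ reaches all of $K$ in $G[K]$. Next reverse all edges, exchange $s$ and $t$, and apply the theorem to $D_t$. This gives a family $\mathcal L$ of sets $L\supseteq D_t$, each of whose vertices reaches $t$ in $G[L]$.

For each disjoint pair $(K,L)\in\mathcal K\times\mathcal L$, test whether $\lambda(K,L)\le W$. If so, return $\delta(S)$ for a tight $K$-$L$ set $S$. This cut has no edge inside $K$ or inside $L$, so it is a solution.

Conversely, suppose a solution exists, and take one, $Z$, that is a minimal cut. Theorem 1 supplies $K\in\mathcal K$ and $L\in\mathcal L$ with $K\subseteq R(Z)$ and $L\subseteq T(Z)$. These sets are disjoint, and $\lambda(K,L)\le d(R(Z))\le W$. The number of pairs is at most $(2q+1)^{8g+p}$. ∎

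Taking $p=2$ gives our main result.

**Corollary 1.** *DND can be solved with $O((2q+1)^{8g+2})$ maximum-flow computations, where $g$ is the excess of $W$ over the minimum $s$-$t$ cut weight in $G-e'$. In particular, DND is solvable (a) in time $2^{O(W\log(W+1))}(n+m)$, and (b) in polynomial time for each fixed $g$.*

If a diverting set exists, trying successive values of $W$ from the lower bound upward finds a lightest one. Its excess need not be known in advance.

### 4.2. A Diversion Edge at the Source or Sink

For the placement of $e'$ used in the NP-completeness proof of [8], the excess can be removed from the exponent of the input size.

**Theorem 3.** *If $e'$ leaves $s$ or enters $t$, then DND can be solved with $O(mn(g+1)^g)$ maximum-flow computations.*

**Proof.** By symmetry, assume $j'=t$, and let $G$ now denote the graph without $e'$. Call an $s$-$t$ set $B$ *feasible* if $G[B]$ has an $s$-$i'$ path. The task is to find a feasible $B$ with $d(B)\le W$.

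Decompose a maximum $s$-$t$ flow into at most $m$ simple *flow paths*, discarding cycles. A *stem* is an initial segment of a flow path that does not contain $t$, or the one-vertex path $s$. There are $O(mn)$ stems. For each stem, call the following procedure with $K$ equal to its vertex set. In every call, $s$ reaches all of $K$ in $G[K]$.

1. **Begin:** Let $U$ be the largest tight $K$-$t$ set. If $d(U)>W$, stop.
2. Let $K^*$ be the set of vertices reachable from $s$ in $G[U]$. If $i'\in K^*$, return $K^*$.
3. Call an edge of $\delta(K^*)$ a *first exit* if some flow path leaves $K^*$ for the first time on that edge. For each $(x,y)\in\delta(K^*)$ that is not a first exit and has $y\ne t$, call the procedure on $K^*+y$. **End.**

We have $K\subseteq K^*$ and $\delta(K^*)\subseteq\delta(U)$, so $d(K^*)=d(U)$. Any returned set is therefore a solution. The first exits carry at least $\lambda$ units of flow, so at most $d(U)-\lambda\le g$ other edges leave $K^*$. Each child call has $y\notin U$ and hence a larger value of $d(U)$. Only calls with $\lambda<d(U)\le W$ have children. Each stem thus causes at most $1+g+\dots+g^g\le(g+1)^g$ calls.

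Suppose a solution exists. Among the feasible sets that minimize $d$, let $B$ be maximal under inclusion. If $K\subseteq B$, then $d(U\cap B)\ge d(U)$, and (1) gives $d(U\cup B)\le d(B)$. Since $U\cup B$ is feasible, it follows that $U\subseteq B$.

Take an $s$-$i'$ path $Q$ in $G[B]$. Let $z$ be the last vertex of $Q$ that is the end of a stem contained in $B$. Starting from that stem, we follow calls that satisfy $z\in K\subseteq B$. Such a call passes Step 1, because $d(U)\le d(B)\le W$, and it has $K^*\subseteq B$.

If $i'\notin K^*$, the part of $Q$ from $z$ to $i'$ leaves $K^*$ on some edge $(x,y)$. Were this edge a first exit, $y$ would end a stem contained in $K^*+y\subseteq B$, contrary to the choice of $z$. So the procedure is called on $K^*+y\subseteq B$. The recursion is finite, and hence one of these calls returns a solution. ∎

### 4.3. Other Variants

For vertex deletions we use the usual *split graph*. Each vertex $v$ becomes an edge $(v^-,v^+)$ of weight $w_v$, or of weight $W+1$ if $v\in\{s,t\}$. Each directed edge $(u,v)$ becomes an edge $(u^+,v^-)$ of weight $W+1$, and an undirected edge is treated as two opposite edges. Minimal $s$-$t$ vertex separators of weight at most $W$ correspond to minimal $s^+$-$t^-$ cuts of the same weight.

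**Corollary 2.** *Statements (a) and (b) of Corollary 1 hold for UND, for VUND, and for the vertex-deletion problem on directed graphs. In each case the excess is measured from the minimum cut, by edges or vertices as appropriate, after removal of the diversion edge or vertex.*

**Proof.** For a diversion vertex $v'$, solve DND in the split graph with $e'=(v'^-,v'^+)$. For UND, remove $e'$, replace every other edge by two opposite edges of the same weight, and apply Theorem 2. Then $d(S)$ equals the weight of the undirected cut around $S$. If the direction of travel across $e'$ is not prescribed, try both directions. ∎

Arbitrary weights can be handled when the number of deletions is limited. Kim et al. [15] show that the following problem is FPT in $k$: given a directed graph with positive integer weights and numbers $k$ and $W$, find an $s$-$t$ cut with at most $k$ edges and weight at most $W$.

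**Corollary 3.** *Finding a diverting set with at most $k$ edges and weight at most $W$ in a directed graph is FPT in $k$ alone.*

**Proof.** Construct $\mathcal K$ and $\mathcal L$ in $G-e'$ as in Theorem 2, using unit weights and budget $k$. For each disjoint pair, contract $K$ into $s$ and $L$ into $t$, delete loops, and run the algorithm of [15] with the true weights. Every cut found is a diverting set. A minimal solution $Z$ remains a cut for a pair with $K\subseteq R(Z)$ and $L\subseteq T(Z)$. ∎

The routes to be preserved need not begin at $s$ or end at $t$.

**Corollary 4.** *Fix $p$. Given a directed graph and $p$ ordered vertex pairs $(u,v)$, finding an $s$-$t$ cut of weight at most $W$ that leaves a $u$-$v$ path for every pair is FPT in $W$.*

**Proof.** Let $Z$ be a solution that is a minimal cut, and consider one pair $(u,v)$. Suppose $z\notin T(Z)$, and let $R_z$ be the set reachable from $z$ in $G-Z$. This set avoids $T(Z)$. By Proposition 2, $G[R_z]$ has no edge of $Z$, and $\delta(R_z)\subseteq Z$ is a minimal $z$-$t$ cut. Theorem 1, with source $z$ and $D=\{v\}$, gives at most $(2W+1)^{4W+1}$ paths from $z$ to $v$. If $v\in R_z$, one of them avoids $Z$. Symmetrically, for $z'\in T(Z)$ we obtain as many paths from $u$ to $z'$, and one of them avoids $Z$ if $u$ reaches $z'$ in $G-Z$.

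On a $u$-$v$ path in $G-Z$, the vertices of $T(Z)$ form an initial segment. This segment is empty, is the whole path, or is followed by an edge $(z',z)$. Trying all these possibilities gives at most $(m+2)(2W+1)^{8W+2}$ walks from $u$ to $v$, one of which avoids $Z$. For every choice of one walk per pair, raise the weights on the chosen walks to $W+1$ and compute a minimum cut. ∎

Finally, we return to the separators of Kenig [14]. In an undirected graph $\bar G$, consider the minimal $s$-$t$ vertex separators that leave a set $D$ in the component of $s$. Such a separator is *CP-important* if no other one of equal or smaller size leaves $s$ in a strictly smaller component under inclusion. The current version of [14] bounds the number of size at most $k$ by $2^{O(k^2\log k)}$. (We recall that an earlier version announced $2^{O(k\log k)}$.)

**Corollary 5.** *For any set $D$, an undirected graph has at most $(2k+1)^{5k}$ CP-important separators of size at most $k$.*

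**Proof.** Run the search in the split graph with unit vertex weights, $W=k$, terminals $\{v^+:v\in D\}$, and depth limit $5k$. A CP-important separator is dominated only by itself among the separators under consideration. Since $g\le k$, it suffices to show that the branch in Section 3.3 has at most $k$ phases of type (iv).

At a safe node, put $C=\{v:v^+\in A\}$. No edge of weight $k+1$ leaves $A$. Hence $v^+\in K$ exactly when $v$ lies in the component of $s$ in $\bar G[C]$. Let $C_0$ be the set $C$ at the first safe node. It contains $D$ and is contained in the set $C$ at every later safe node. Each neighbor $z\notin C_0$ of $C_0$ contributes $(z^-,z^+)$ to $\delta(A)$ at the first safe node, so there are at most $k$ such neighbors.

In a phase of type (iv), a new component of $\bar G[C_0]$ joins the component of $s$. It is entered from one of these neighbors $z$. The vertex $z$ was not in the component of $s$ before this phase, or the new component would have joined earlier. This can happen at most $k$ times. ∎

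## 5. LOWER BOUNDS

Both reductions in this section start from the following problem.

MULTICOLORED CLIQUE
**Given:** An undirected graph whose vertices are partitioned into independent sets $V_1,\dots,V_\kappa$, each of size $N$.
**Question:** Is there a clique with one vertex in each $V_i$? ∎

This problem is NP-complete, and it is W[1]-hard with parameter $\kappa$. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $f(\kappa)N^{o(\kappa)}$ for any computable $f$ (Chen et al. [4]; Cygan et al. [10, Chapters 13 and 14]). Call two vertices *incompatible* if they are distinct and nonadjacent.

The constructions use *light* edges of weight 1 and *heavy* edges of weight $W+1$. Replacing each heavy edge by $W+1$ internally disjoint two-edge paths gives unit weights. This replacement preserves acyclicity, the answer, and the minimum-cut values computed below.

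### 5.1. Dependence on the Excess

**Theorem 4.** *DND is W[1]-hard with parameter $g$, even on acyclic graphs with unit weights. Under ETH, no algorithm solves these instances in time $f(g)n^{o(g)}$ for any computable $f$.*

**Proof.** Build $G$ as follows.

1. **Begin:** Put $W=2\kappa N+2\kappa$. Create vertices $a_0,\dots,a_\kappa$ and $b_0,\dots,b_\kappa$. Let $s=a_\kappa$, $t=b_\kappa$ and $e'=(a_0,b_0)$.
2. For each vertex $u$ of the clique instance, create two paths of light edges:
$$s\to x_u^1\to x_u^2\to x_u^3\to t,\qquad s\to y_u^3\to y_u^2\to y_u^1\to t.$$
3. For each $i$ and each $u\in V_i$, add the heavy edges
$$(a_i,x_u^2),\ (x_u^3,a_{i-1}),\ (b_{i-1},y_u^3),\ (y_u^2,b_i),\ (x_u^1,y_u^3),\ (x_u^3,y_u^1).$$
4. For each ordered incompatible pair $(u,v)$, add the heavy edge $(x_u^3,y_v^3)$. **End.**

To see that $G$ is acyclic, list $s$ and all vertices $x^1_u$ first. For $i=\kappa,\dots,1$, list the $x^2$- and $x^3$-vertices of $V_i$, followed by $a_{i-1}$. For $i=1,\dots,\kappa$, list $b_{i-1}$, followed by the $y^3$- and $y^2$-vertices of $V_i$. Finish with all vertices $y^1_u$ and $t$. Every edge points forward in this order.

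From now on, work in $G-e'$. Let $S_0$ consist of all vertices $a_i$, $x_u^1$, $x_u^2$ and $y_u^3$. No heavy edge leaves $S_0$, and each of the $2\kappa N$ edge-disjoint light paths leaves it once. Thus $\lambda=2\kappa N$ and $g=2\kappa$.

Suppose $u_1,\dots,u_\kappa$ form a clique, with $u_i\in V_i$. Obtain $S$ from $S_0$ by removing $x_u^1$ and $y_u^3$ and adding $x_u^3$ and $y_u^1$, for each clique vertex $u$. No heavy edge leaves $S$. In particular, an edge of Step 4 with its tail in $S$ ends at $y_v^3$ for some $v$ outside the clique. The two light paths of a clique vertex each leave $S$ twice, and all other light paths leave once. Hence $d(S)=W$. The paths

$$a_i\to x_{u_i}^2\to x_{u_i}^3\to a_{i-1}$$

join $s$ to $a_0$ inside $S$. The paths

$$b_{i-1}\to y_{u_i}^3\to y_{u_i}^2\to b_i$$

join $b_0$ to $t$ outside $S$. So $\delta(S)$ is a diverting set.

Conversely, let $Z$ be a diverting set of weight at most $W$, with $R=R(Z)$ and $T=T(Z)$. No heavy edge goes from $R$ to $T$. We have $a_0\in R$ and $b_0\in T$.

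Suppose $1\le i\le\kappa$, $a_{i-1}\in R$ and $b_{i-1}\in T$. Then $x_u^3\in R$ and $y_v^3\in T$ for some $u,v\in V_i$. Step 4 forces $u=v$; call this vertex $u_i$. The heavy edge $(x_u^1,y_u^3)$ shows that $x_u^1\notin R$. The only predecessor of $x_u^3$ is $x_u^2$, whose predecessors are $x_u^1$ and $a_i$. Therefore $a_i\in R$. Similarly, the heavy edge $(x_u^3,y_u^1)$ shows that $y_u^1\notin T$, and so $b_i\in T$.

By induction, $x_{u_i}^3\in R$ and $y_{u_i}^3\in T$ for every $i$. By Step 4, the vertices $u_i$ form a clique. The reduction takes polynomial time and has $g=2\kappa$, which proves both claims. ∎

The same construction shows, with no complexity assumption, that the exponent in Theorem 1 must be linear in $g$.

**Corollary 6.** *For all positive integers $\kappa$ and $N$, there is an instance with $p=1$, $g=2\kappa$ and $W=2\kappa(N+1)$ in which any list as in Theorem 1 has at least $(W/g-1)^{g/2}$ members.*

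**Proof.** Start from a complete $\kappa$-partite graph, and take $D=\{a_0\}$ in $G-e'$. Each of the $N^\kappa$ cliques gives a set $S$ as above. The vertex $s$ reaches all of $S$ inside $S$, and every other vertex reaches $t$ outside $S$. So $\delta(S)$ is minimal, and $R(\delta(S))=S$.

The only $s$-$a_0$ path in $G[S]$ visits every $x_{u_i}^3$. If $Z'$ spares $a_0$ and dominates $\delta(S)$, then $R(Z')$ contains these $x^3$-vertices and no others. Different cliques therefore need different members of the list. ∎

### 5.2. Stronger Baselines

Let $\mu=\lambda(\{s,i'\},\{t,j'\})$ in $G-e'$. Every diverting set has weight at least $\mu$, and $\mu\ge\lambda$. It is natural to ask whether the excess in Corollary 1 could be measured from $\mu$.

**Theorem 5.** *DND is NP-complete on unit-weight instances with $W=\mu$.*

**Proof.** Membership in NP is clear. Define $a_i$, $b_i$, $s$, $t$ and $e'$ as before, and put $W=2\kappa N$. For $u\in V_i$, add the light paths $a_i\to x_u\to t$ and $s\to y_u\to b_i$, and the heavy edges $(x_u,a_{i-1})$ and $(b_{i-1},y_u)$. Add a heavy edge $(x_u,y_v)$ for each ordered incompatible pair. Finally, add heavy edges $(a_0,a_i)$ and $(b_i,b_0)$ for $1\le i<\kappa$.

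These last edges extend the light paths to a packing of $W$ paths from $\{s,a_0\}$ to $\{t,b_0\}$. The set $S_0$ of all vertices $a_i$ and $y_u$ has $d(S_0)=W$ in $G-e'$. Hence $\mu=W$.

Given a clique, add $x_u$ to $S_0$ and remove $y_u$ for each clique vertex $u$. The resulting set $S$ still has $d(S)=W$. It contains an $s$-$a_0$ path, and its complement contains a $b_0$-$t$ path. So $\delta(S)$ is a diverting set.

Conversely, let $Z$ be a diverting set of weight at most $W$. Every simple $s$-$a_0$ path visits some $x_{u_i}$ with $u_i\in V_i$, for each $i$. Every simple $b_0$-$t$ path likewise visits some $y_{v_i}$ with $v_i\in V_i$. Choose such paths in $G-e'-Z$. No heavy edge goes from the first to the second, so $u_i$ and $v_j$ are never incompatible. Thus $u_i=v_i$ for all $i$, and these vertices form a clique. ∎

The formulations $P_1$, $P_2$ and $P_2^+$ of [8] all fix the sides of $i'$ and $j'$, so their linear relaxations have value at least $\mu$. Unless P = NP, none of those values can replace $\lambda$ in Corollary 1(b).

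### 5.3. Summary of Complexity Results

Table 1 collects the results for DND.

TABLE 1. Complexity of DND with positive integer weights.

| Instances | Parameter | Complexity | Source |
|---|---|---|---|
| General | Budget $W$ | FPT, linear time for fixed $W$ | Corollary 1 |
| General, at most $k$ deletions | $k$ | FPT | Corollary 3 |
| General | Excess $g$ | Polynomial for fixed $g$ | Corollary 1 |
| Acyclic, unit weights | Excess $g$ | W[1]-hard; no $f(g)n^{o(g)}$ time under ETH | Theorem 4 |
| $e'$ leaves $s$ or enters $t$ | Excess $g$ | FPT | Theorem 3 |
| Unit weights | $W-\mu$ | NP-complete at value 0 | Theorem 5 |

## 6. CONCLUSIONS

A directed graph can have exponentially many minimal cuts within a fixed excess of the minimum. Nevertheless, polynomially many routes to a given vertex suffice for all of them: any such cut that leaves the vertex reachable also leaves one of these routes intact. This reduces DND to $O((2q+1)^{8g+2})$ ordinary flow problems. The exponent is optimal up to a constant factor under ETH, and the degree of the polynomial becomes independent of $g$ when the diversion edge leaves the source or enters the sink.

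We have not tested the algorithms computationally, and we have not optimized the constants in the exponents. When $g$ is proportional to $W$, a gap remains between the upper bound $2^{O(W\log W)}$ of Theorem 1 for one terminal and the lower bound $2^{\Omega(W)}$ of Corollary 6. We also leave open whether the problem in Corollary 4 is FPT in $W+p$.

## REFERENCES

[1] M. Bentert, P.G. Drange, F.V. Fomin, P.A. Golovach, and T. Korhonen, "Two-sets cut-uncut on planar graphs," Proc 51st Int Colloq Automata, Languages, and Programming (ICALP), 2024, pp. 22:1–22:18.

[2] M. Bentert, P.G. Drange, F.V. Fomin, and S. Simonnes, Planar network diversion, arXiv:2502.16714, 2025.

[3] M. Bentert, F.V. Fomin, F. Hauser, and S. Saurabh, The parameterized complexity landscape of two-sets cut-uncut, arXiv:2408.13543, 2024.

[4] J. Chen, X. Huang, I.A. Kanj, and G. Xia, Strong computational lower bounds via parameterized complexity, J Comput Syst Sci 72 (2006), 1346–1367.

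[5] J. Chen, Y. Liu, and S. Lu, An improved parameterized algorithm for the minimum node multiway cut problem, Algorithmica 55 (2009), 1–13.

[6] R. Chitnis, M. Cygan, M. Hajiaghayi, M. Pilipczuk, and M. Pilipczuk, Designing FPT algorithms for cut problems using randomized contractions, SIAM J Comput 45 (2016), 1171–1229.

[7] H. Chockler and J.Y. Halpern, Responsibility and blame: A structural-model approach, J Artif Intell Res 22 (2004), 93–115.

[8] C.A. Cullenbine, R.K. Wood, and A.M. Newman, Theoretical and computational advances for network diversion, Networks 62 (2013), 225–242.

[9] N.D. Curet, The network diversion problem, Mil Oper Res 6 (2001), 35–44.

[10] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh, Parameterized algorithms, Springer, 2015.

[11] Q. Duan, Directed reachability-preserving minimum edge cut: Approximation and planar hardness, arXiv:2606.18225, 2026.

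[12] O. Erken, A branch-and-bound algorithm for the network diversion problem, Master's Thesis, Naval Postgraduate School, Monterey, California, 2002.

[13] S. Fortune, J. Hopcroft, and J. Wyllie, The directed subgraph homeomorphism problem, Theoret Comput Sci 10 (1980), 111–121.

[14] B. Kenig, Connectivity-preserving important separators: A framework for cut-uncut problems, arXiv:2511.15849.

[15] E.J. Kim, S. Kratsch, M. Pilipczuk, and M. Wahlström, Flow-augmentation I: Directed graphs, arXiv:2111.03450; preliminary version in Proc 54th ACM Symp Theory Comput (STOC), 2022.

[16] D. Marx, Parameterized graph separation problems, Theoret Comput Sci 351 (2006), 394–406.

[17] D. Marx, B. O'Sullivan, and I. Razgon, Finding small separators in linear time via treewidth reduction, ACM Trans Algorithms 9 (2013), Article 30.

[18] J.-C. Picard and M. Queyranne, On the structure of all minimum cuts in a network and applications, Math Program Study 13 (1980), 8–16.

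[19] I. Razgon, Computing multiway cut within the given excess over the largest minimum isolating cut, arXiv:1011.6267, 2010.
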